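# Unbounded sets of coderivative Lagrange multipliers for cone-convex problems in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durea, Dutta and Tammer proved that a condition of Mangasarian–Fromovitz type bounds the Lagrange multipliers, defined by the normal coderivative, of vector optimization problems with $N$-regular data. We determine what remains without $N$-regularity, in separable reflexive Banach spaces. If the constraint cone has nonempty interior in an infinite dimensional space, the nonempty multiplier sets of locally Lipschitz problems are exactly the nonempty weakly $\sigma$-compact subsets of the dual cone. Each of them occurs, under the same qualification condition, in a cone-convex program with a linear objective, a Slater point and a unique multiplier in the sense of convex analysis. For a proper constraint cone with nonempty interior and strictly Lipschitzian objectives, the qualification condition bounds the multipliers of all locally Lipschitz constraints if and only if the decision space is one dimensional or the constraint space is finite dimensional.

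*Keywords:* Lagrange multipliers; Vector optimization; Normal coderivative; Cone-convex mappings

## 1. Introduction

A constraint qualification is expected to control the size of Lagrange multipliers as well as their existence. Gauvin [4] showed that, at a solution of a smooth finite dimensional program, the Mangasarian–Fromovitz condition holds exactly when the multiplier set is nonempty and bounded. Nguyen, Strodiot and Mifflin [6] treated Lipschitz programs, Zowe and Kurcyusz [10] smooth programs in Banach spaces, and Dutta and Lalitha [3] finite dimensional vector problems.

Durea, Dutta and Tammer [2] considered nonsmooth vector problems in infinite dimension. For single-valued locally Lipschitz maps $f:X\to Y$ and $g:X\to Z$, their problem is

$$(\mathcal P)\qquad \min f(x)\quad\text{subject to } g(x)\in -Q,$$

where $Y$ is ordered by a cone $K$ and $Q$ is a cone in $Z$. Following the multiplier rule of Zheng and Ng [9], they attach to a feasible point $\bar x$ and to $y^*\in K^*$ the set

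$$L_{y^*}=\{z^*\in Q^*\mid 0\in D_N^*f(\bar x)(y^*)+D_N^*g(\bar x)(z^*)\},$$

where $D_N^*$ is Mordukhovich's normal coderivative. Their qualification condition is

$$(CQ)\qquad z^*\in Q^*,\quad 0\in D_N^*g(\bar x)(z^*)\quad\Longrightarrow\quad z^*=0.$$

Suppose that the spaces are reflexive, the cones are dually compact, $f$ and $g$ are $N$-regular, and $(CQ)$ holds at a Pareto minimum $\bar x$. Then $L_{y^*}$ is nonempty and bounded for some $y^*\in K^*$ of norm one [2, Theorems 4.3 and 4.4].

For a single-valued Lipschitz map, $N$-regularity is a strong requirement: it forces every scalarization to be Fréchet differentiable at $\bar x$. The finite dimensional result [2, Theorem 4.6] does without it, and finite dimension is assumed there only to simplify the exposition. One may therefore hope to remove $N$-regularity in general, or at least for convex data.

We show that this is impossible, and we describe exactly which sets then occur. In separable reflexive spaces we prove the following.

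- If $\dim Z=\infty$ and $\operatorname{int}Q\ne\emptyset$, every nonempty weakly $\sigma$-compact subset of $Q^*$ is the multiplier set of a cone-convex program that satisfies both $(CQ)$ and Slater's condition. No other nonempty set is a multiplier set (Theorem 3.1).
- If $\dim Y=\infty$ and $\operatorname{int}K\neq\emptyset$, the same sets occur, up to a scalar factor, for a $K$-convex objective and a surjective linear constraint. This happens for all nonzero $y^*\in K^*$ at once (Theorem 3.2).
- If $\operatorname{int}Q\ne\emptyset$ and $Q\ne Z$, then $(CQ)$ bounds the multipliers for all strictly Lipschitzian $f$ and all locally Lipschitz $g$ if and only if $\dim X=1$ or $\dim Z<\infty$ (Theorem 4.1).

The closest earlier results we know are two examples in [5]. Example 1.35 there is a Lipschitz map from $\mathbb R$ into a Hilbert space whose normal coderivative has unbounded values. Such a map can produce unbounded multipliers as an objective, but as a constraint it violates $(CQ)$. Example 1.7, due to Fitzpatrick, is a nonclosed limiting normal cone in $\ell_2$. We use ideas from both: bumps pointing along a noncompact sequence of vectors, and countably many families of normals with different weights. Making a vector map convex by adding a scalar control function is the idea behind the delta-convex mappings of Veselý and Zajíček [8]. Our main tool is a construction of cone-convex maps whose coderivative can be prescribed and computed exactly.

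Section 2 collects the tools. Section 3 contains the construction and the two realization theorems. Section 4 identifies the cases in which boundedness survives. Section 5 concerns the approximation problem with a vector-valued norm studied in [2].

## 2. Preliminaries

Throughout, $X,Y,Z$ are nonzero real separable reflexive Banach spaces, and $\rightharpoonup$ denotes weak convergence. The cones $K\subset Y$ and $Q\subset Z$ are closed and convex, with positive dual cones $K^*$ and $Q^*$. In $(\mathcal P)$ the cone $K$ is pointed, and a feasible $\bar x$ is a *Pareto minimum* if no feasible $x$ satisfies $f(x)-f(\bar x)\in-K\setminus\{0\}$.

If $e\in\operatorname{int}Q$, then $\langle z^*,e\rangle>0$ for all nonzero $z^*\in Q^*$. We need only two facts about dually compact cones [2, Section 2]. They include all cones with nonempty interior and all cones in finite dimensional spaces. Moreover, in the dual of such a cone, weakly null sequences are norm null.

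A map $h:X\to Y$ is *$K$-convex* if and only if $\langle y^*,h\rangle$ is convex for every $y^*\in K^*$. A set is *weakly $\sigma$-compact* if it is a countable union of weakly compact sets. A *Slater point* is a point $x$ with $g(x)\in-\operatorname{int}Q$.

Let $\hat\partial$ denote the Fréchet subdifferential. For a locally Lipschitz $h:X\to Y$, the Fréchet coderivative at $x$ is $y^*\mapsto\hat\partial\langle y^*,h\rangle(x)$. Hence $\xi\in D_N^*h(\bar x)(y^*)$ means that there are sequences

$$x^i\to\bar x,\qquad y_i^*\rightharpoonup y^*,\qquad \xi_i\rightharpoonup\xi,\qquad \xi_i\in\hat\partial\langle y_i^*,h\rangle(x^i).\tag{1}$$

For a bounded linear operator $A$, it follows that

$$D_N^*(A+h)(\bar x)(y^*)=A^*y^*+D_N^*h(\bar x)(y^*).\tag{2}$$

The map $h$ is *$N$-regular* at $\bar x$ if its normal and Fréchet coderivatives agree there. It is *strictly Lipschitzian* at $\bar x$ (see [7] and [5, Section 3.1]) if the sequence $(h(x_k+t_ku)-h(x_k))/t_k$ has a norm convergent subsequence whenever $u\in X$, $x_k\to\bar x$ and $t_k\downarrow0$. This is automatic when $\dim Y<\infty$.

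In Section 4 we use two known results.

- **Scalarization** [5, Theorem 3.28]. If $h$ is strictly Lipschitzian at $\bar x$, then $D_N^*h(\bar x)(y^*)$ is the limiting subdifferential $\partial\langle y^*,h\rangle(\bar x)$. In other words, one may take $y_i^*=y^*$ in (1).
- **Mean value inequality** [5, Theorem 3.49]. If $\psi$ is Lipschitz near $[x,x']$ and $\varepsilon>0$, then at some point within $\varepsilon$ of $[x,x']$ there is a Fréchet subgradient $\xi$ of $\psi$ with $\langle\xi,x'-x\rangle\ge\psi(x')-\psi(x)-\varepsilon$.

The next two statements are standard; for the first, compare [1].

**Proposition 2.1.** *If $f$ and $g$ are locally Lipschitz, every set $L_{y^*}$ is weakly $\sigma$-compact.*

**Proof.** For a locally Lipschitz $h$ and $M\in\mathbb N$, put

$$G_M(h)=\bigcap_{j\ge1}\operatorname{cl}_w\big\{(y^*,\xi)\ \big|\ \|y^*\|+\|\xi\|\le M,\ \xi\in\hat\partial\langle y^*,h\rangle(x)\text{ for some }\|x-\bar x\|\le1/j\big\}.$$

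This set is weakly compact. The weak topology is metrizable on balls and weakly convergent sequences are bounded, so the graph of $D_N^*h(\bar x)$ is $\bigcup_MG_M(h)$. Now $L_{y^*}$ is a projection of the intersection of $\bigcup_M G_M(f)\times\bigcup_M G_M(g)$ with a weakly closed set. □

**Lemma 2.1.** *Let $(d_k)\subset Y$ be bounded and have no norm convergent subsequence. After passing to a subsequence, there are $d_k^*\rightharpoonup0$ with $\langle d_k^*,d_k\rangle=1$.*

**Proof.** We may assume that $d_k\rightharpoonup d$ and $\|d_k-d\|\ge c>0$. Choose $a_k^*$ of norm one with $\langle a_k^*,d_k-d\rangle=\|d_k-d\|$, and assume that $a_k^*\rightharpoonup a^*$. For large $k$,

$$\langle a_k^*-a^*,d_k\rangle=\|d_k-d\|-\langle a^*,d_k-d\rangle+\langle a_k^*-a^*,d\rangle\ge c/2.$$

Divide $a_k^*-a^*$ by this number. □

If $\dim Y=\infty$ and $e\in\operatorname{int}K$, then $K\cap(e-K)$ contains a ball around $e/2$. The lemma therefore gives a bounded sequence $(e_k)\subset Y$ and functionals $e_k^*$ with

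$$e_k\in K,\qquad e-e_k\in K,\qquad e_k^*\rightharpoonup0,\qquad\langle e_k^*,e_k\rangle=1.\tag{3}$$

## 3. The case of convex data

We start with a compact convex set and a sequence of segments in its faces. The construction below adds to the coderivative the lines that carry the limits of these segments. Pointedness of $K$ is not needed, so the result also applies to $(Z,Q)$.

**Proposition 3.1.** *Let $\dim Y=\infty$ and $e\in\operatorname{int}K$. Let $C\subset X^*$ be nonempty, bounded, closed and convex, with support function $\sigma$. Suppose that $b_k,v_k\in X^*$ and unit vectors $u_k\in X$ satisfy*

$$b_k\pm v_k\in C,\qquad\langle b_k\pm v_k,u_k\rangle=\sigma(u_k)\qquad(k\ge1).$$

*Let $\Gamma$ be the set of weak limits of subsequences of $((b_k,v_k))$. Then there is a Lipschitz $K$-convex map $h:X\to Y$ such that*

$$h(x)-\sigma(x)e\in K,\qquad\|h(x)-\sigma(x)e\|\le\mathrm{const}\,\|x\|^2\qquad(x\in X),\tag{4}$$

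*and, for every $y^*\in K^*$, with $\lambda=\langle y^*,e\rangle$,*

$$D_N^*h(0)(y^*)=\lambda C\ \cup\bigcup_{(b,v)\in\Gamma}(\lambda b+\mathbb Rv).\tag{5}$$

**Proof.** *Step 1: a convex function.* Put $t_k=4^{-k}$ and $x_k=t_ku_k$. Choose $u_k^*$ of norm one with $\langle u_k^*,u_k\rangle=1$, and define

$$a_k(x)=\langle b_k+2t_ku_k^*,x\rangle-t_k^2,\qquad \rho_k(x)=|\langle v_k,x\rangle|+\frac{t_k}4\|x-x_k\|,$$

$$q_k=a_k+\rho_k,\qquad p=\max\{\sigma,\ \sup_kq_k\}.$$

The convex functions $\sigma$ and $q_k$ have a common Lipschitz constant $\ell\ge1$. Since $\langle b_k,x\rangle+|\langle v_k,x\rangle|\le\sigma(x)$, we have, with $r=\|x\|$,

$$q_k(x)\le\sigma(x)+r^2-(r-t_k)^2+\frac{t_k(r+t_k)}4.\tag{6}$$

The terms following $\sigma(x)$ add up to $\frac94t_kr-\frac34t_k^2\le2r^2$. Thus $p$ is convex and $\ell$-Lipschitz, and

$$\sigma\le p\le\sigma+2\|\cdot\|^2.$$

In particular $\partial p(0)=C$.

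The hypothesis gives $\langle v_k,u_k\rangle=0$, so $\rho_k(x_k)=0$ and $q_k(x_k)=\sigma(x_k)+t_k^2$. For $j\ne k$, put $T=\max\{t_j,t_k\}$. By (6),

$$q_j(x_k)\le\sigma(x_k)+t_k^2-\tfrac9{16}T^2+\tfrac5{16}T^2\le q_k(x_k)-\tfrac14t_k^2.$$

Hence $p=q_k$ on the open ball $B_k$ with center $x_k$ and radius $r_k=t_k^2/(8\ell)$. This ball lies in the shell $t_k/2<\|x\|<2t_k$, so the balls $B_k$ are pairwise disjoint.

*Step 2: the map.* Put

$$\varepsilon_k=t_kr_k/8,\qquad\varphi_k=\max\{0,\varepsilon_k-\rho_k\}.$$

The function $\varphi_k$ vanishes when $\|x-x_k\|\ge r_k/2$, and $0\le\varphi_k\le4\|\cdot\|^2$. Furthermore,

$$p+\varphi_k=\max\{p,\ a_k+\varepsilon_k\}.$$

Indeed, on $B_k$ we have $p=a_k+\rho_k$, while outside $B_k$ we have $a_k+\varepsilon_k\le q_k\le p$. So $p+\varphi_k$ is convex.

With $e_k$ as in (3), define

$$h(x)=p(x)e+\sum_k\varphi_k(x)e_k.$$

The functions $\varphi_k$ are uniformly Lipschitz and have disjoint supports. Therefore $h$ is Lipschitz and satisfies (4).

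Let $y^*\in K^*$, $\lambda=\langle y^*,e\rangle$ and $\mu_k=\langle y^*,e_k\rangle$. Then $0\le\mu_k\le\lambda$ by (3), and disjointness of the supports gives

$$\langle y^*,h\rangle=\sup_k\big[(\lambda-\mu_k)p+\mu_k(p+\varphi_k)\big].$$

This function is convex, so $h$ is $K$-convex.

*Step 3: the inclusion $\supset$ in (5).* By (4), $\langle y^*,h\rangle\ge\lambda\sigma$, with equality at $0$. Hence $\lambda C\subset\hat\partial\langle y^*,h\rangle(0)$.

Fix $(b,v)\in\Gamma$ and $\theta\in\mathbb R$. Put

$$y_k^*=y^*-(|\theta|+1)e_k^*,\qquad\lambda_k=\langle y_k^*,e\rangle,\qquad\nu_k=\langle y_k^*,e_k\rangle.$$

Then $y_k^*\rightharpoonup y^*$, $\lambda_k\to\lambda$ and $\nu_k\le\lambda-|\theta|-1$. So $\lambda_k-\nu_k\ge|\theta|$ for large $k$. Near $x_k$ we have

$$\langle y_k^*,h\rangle=\lambda_ka_k+\nu_k\varepsilon_k+(\lambda_k-\nu_k)\rho_k.$$

Since $\rho_k(x)\ge|\langle v_k,x-x_k\rangle|$ and $\rho_k(x_k)=0$, it follows that

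$$\lambda_k(b_k+2t_ku_k^*)+\theta v_k\in\hat\partial\langle y_k^*,h\rangle(x_k).$$

Along a subsequence defining $(b,v)$, these functionals converge weakly to $\lambda b+\theta v$.

*Step 4: the inclusion $\subset$ in (5).* Take sequences as in (1) with $\bar x=0$, and put $\lambda_i=\langle y_i^*,e\rangle$, so that $\lambda_i\to\lambda$. Passing to a subsequence leaves two cases.

Suppose first that no $x^i$ belongs to $\bigcup_kB_k$. If $x^i\neq0$, then $h=pe$ near $x^i$. If $x^i=0$, then $h-pe=O(\|x\|^2)$. In both situations,

$$\xi_i\in\hat\partial(\lambda_ip)(x^i)\subset\lambda_i\,\partial p(x^i).$$

The last inclusion also holds for $\lambda_i<0$, because a Fréchet supergradient of $p$ equals every subgradient at the same point. Write $\xi_i=\lambda_i\eta_i$ with $\eta_i\in\partial p(x^i)$. The sequence $(\eta_i)$ is bounded and its weak cluster points lie in $\partial p(0)=C$. Thus $\xi\in\lambda C$.

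Suppose next that $x^i\in B_{k(i)}$ for every $i$. Then $k=k(i)\to\infty$. On $B_k$,

$$\langle y_i^*,h\rangle=\lambda_ia_k+\lambda_i\rho_k+\langle y_i^*,e_k\rangle\max\{0,\varepsilon_k-\rho_k\}.$$

The sum of the last two terms is a $c$-Lipschitz function of $\rho_k$, with $c$ independent of $i$. Hence $\zeta_i=\xi_i-\lambda_i(b_k+2t_ku_k^*)$ satisfies

$$\langle\zeta_i,u\rangle\le c\,|\langle v_k,u\rangle|+\frac{ct_k}4\|u\|\qquad(u\in X).$$

By separation, there is $\theta_i\in[-c,c]$ with $\|\zeta_i-\theta_iv_k\|\le ct_k/4$. Along a further subsequence, $\theta_i\to\theta$ and $(b_k,v_k)\rightharpoonup(b,v)\in\Gamma$. Thus $\xi=\lambda b+\theta v$. □

We apply this on $X=Z\times\mathbb R^2$, normed by $\|(z,s,t)\|=\|z\|+|s|+|t|$, with

$$C=\{(\zeta,\tau,0)\mid\|\zeta\|\le\tau\le2\},\qquad\sigma(z,s,t)=2\max\{0,\|z\|+s\}.\tag{7}$$

**Corollary 3.1.** *Let $\dim Y=\infty$ and $e\in\operatorname{int}K$, and let $W\subset Z^*\times\mathbb R$ be nonempty and weakly $\sigma$-compact. There is a Lipschitz $K$-convex map $h:Z\times\mathbb R^2\to Y$ satisfying (4), with $C,\sigma$ as in (7), such that for $y^*\in K^*$ and $\lambda=\langle y^*,e\rangle$,*

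$$D_N^*h(0)(y^*)=\lambda C\cup\{(\theta\zeta,\ \lambda+\theta\tau,\ 0)\mid\theta\in\mathbb R,\ (\zeta,\tau)\in W\}.\tag{8}$$

**Proof.** Write $W=\bigcup_{j\ge1}W_j$ with each $W_j$ nonempty and weakly compact. Let $V_j$ be a positive multiple of $W_j\times\{0\}$ contained in the ball of radius $1/(2j)$ of $X^*$. Choose a countable norm dense subset of each $V_j$, and let $(v_k)$ list all the chosen points, each infinitely often.

A subsequence of $(v_k)$ either meets one $V_j$ infinitely often or tends to zero in norm. The weak limits of subsequences therefore form exactly the set $\{0\}\cup\bigcup_jV_j$.

Take $b_k=(0,1,0)$ and $u_k=(0,0,1)$. Then $b_k\pm v_k\in C$ and $\langle b_k\pm v_k,u_k\rangle=0=\sigma(u_k)$. Formula (5) becomes (8). □

We can now prove the main result. When $Y=\mathbb R$ and $K=\mathbb R_+$, we write $L_1$ for the multiplier set at $y^*=1$. If $g(0)=0$, a *convex multiplier* at $0$ is an element $z^*\in Q^*$ such that $0$ minimizes $f+\langle z^*,g\rangle$ on $X$.

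**Theorem 3.1.** *Let $\dim Z=\infty$ and $\operatorname{int}Q\ne\emptyset$. For a nonempty set $E\subset Q^*$, the following are equivalent:*

*(i) $E$ is weakly $\sigma$-compact;*

*(ii) $E$ is a multiplier set $L_{y^*}$ of some problem $(\mathcal P)$ with locally Lipschitz data and constraint cone $Q$;*

*(iii) on $X=Z\times\mathbb R^2$ there are a continuous linear $f:X\to\mathbb R$ and a Lipschitz $Q$-convex $g:X\to Z$ with $g(0)=0$ such that*

- *$\bar x=0$ is a global solution of $(\mathcal P)$, and $(CQ)$ holds there;*
- *there is a Slater point, and there is exactly one convex multiplier;*
- *$L_1=E$.*

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 2.1. Assume (i). If $E=\{0\}$, take $f=0$ and $g(z,s,t)=z$.

Otherwise fix $a\in E\setminus\{0\}$ and $e\in\operatorname{int}Q$, so that $\langle a,e\rangle>0$. Apply Corollary 3.1 with $(Z,Q)$ in place of $(Y,K)$ and with

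$$W=\{(a-w,\,-\langle w,e\rangle)\mid w\in E\}.$$

With the resulting map $h$, define

$$f(z,s,t)=-\langle a,z\rangle,\qquad g(z,s,t)=z+h(z,s,t).$$

For $\alpha\in\{0,1\}$, we determine all $z^*\in Q^*$ satisfying

$$(\alpha a,0,0)\in D_N^*g(0)(z^*).\tag{9}$$

The case $\alpha=0$ concerns $(CQ)$, and the case $\alpha=1$ defines $L_1$. Put $\lambda=\langle z^*,e\rangle$. By (2) and (8), relation (9) holds exactly when one of two alternatives does.

The first is $(\alpha a-z^*,0,0)\in\lambda C$. The only point of $\lambda C$ with second coordinate zero is the origin, so this means $z^*=\alpha a$.

The second is that, for some $w\in E$ and $\theta\in\mathbb R$,

$$\alpha a=z^*+\theta(a-w),\qquad\langle z^*,e\rangle=\theta\langle w,e\rangle.$$

Evaluate the first equation at $e$ and use the second. This gives $\alpha\langle a,e\rangle=\theta\langle a,e\rangle$, hence $\theta=\alpha$ and $z^*=\alpha w$. Conversely, $\theta=\alpha$ and $z^*=\alpha w$ solve both equations.

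The solution set of (9) is therefore $\alpha E$. This proves both $(CQ)$ and $L_1=E$.

By (4), for $z^*\in Q^*$,

$$f(x)+\langle z^*,g(x)\rangle=\langle z^*-a,z\rangle+\lambda\sigma(x)+R(x),\qquad 0\le R(x)\le\mathrm{const}\,\|x\|^2.$$

For $z^*=a$ this expression is nonnegative. For $z^*\ne a$ it is negative at a suitable small point $(z,-\|z\|,0)$, where $\sigma$ vanishes. So $a$ is the only convex multiplier. Every feasible $x$ satisfies $f(x)\ge f(x)+\langle a,g(x)\rangle\ge0$, so $0$ is a global solution.

Finally, $g(-re,-r\|e\|,0)=-re+O(r^2)$, which lies in $-\operatorname{int}Q$ for small $r>0$. □

**Remark 3.1.** One may take for $E$ the whole cone $Q^*$, any nonempty countable subset of it, or $Q^*\setminus\{0\}$ when this is nonempty. For $Q\neq Z$, the hypotheses in (iii) thus imply neither boundedness nor closedness of the multiplier set. Since $g(0)=0$, adding a complementarity condition would change nothing.

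Regularity of the objective cannot be removed either, even though [2] asks for only one suitable $y^*$. In the next theorem $Z$ may be finite dimensional and $Q$ is arbitrary.

**Theorem 3.2.** *Let $\dim Y=\infty$, let $K$ be pointed, and let $e\in\operatorname{int}K$. Let $E\subset Q^*$ be nonempty and weakly $\sigma$-compact. On $X=Z\times\mathbb R^2$, take the constraint $g(z,s,t)=z$, which satisfies $(CQ)$. There is a Lipschitz $K$-convex $f:X\to Y$ such that $0$ is a Pareto minimum and*

$$L_{y^*}=\langle y^*,e\rangle E\qquad\text{for every }y^*\in K^*\setminus\{0\}.$$

**Proof.** Fix $a\in E$. Apply Corollary 3.1 with $W=\{(a-w,-1)\mid w\in E\}$, and put

$$f(z,s,t)=-\langle a,z\rangle e+h(z,s,t).$$

If $z\in-Q$, then $f(z,s,t)\in K$ by (4). As $f(0)=0$ and $K$ is pointed, $0$ is a Pareto minimum.

Put $\lambda=\langle y^*,e\rangle$. By (2), an element $z^*\in Q^*$ belongs to $L_{y^*}$ exactly when $(\lambda a-z^*,0,0)\in D_N^*h(0)(y^*)$. The first set in (8) gives $z^*=\lambda a$. The second gives $\lambda a-z^*=\theta(a-w)$ with $\theta=\lambda$, that is, $z^*=\lambda w$ with $w\in E$ arbitrary. □

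For example, with the $m$ constraints $x_1\le0,\dots,x_m\le0$ in $\mathbb R^{m+2}$, every nonempty $F_\sigma$ subset of $\mathbb R^m_+$ occurs as $E$. Here all hypotheses of [2, Theorem 4.3] other than $N$-regularity are satisfied.

## 4. The case of Lipschitz data

We now ask when boundedness survives. The following lemma is close to the coderivative characterization of strictly Lipschitzian maps in [5, Lemma 3.27].

**Lemma 4.1.** *Let $h:X\to Y$ be locally Lipschitz.*

*(a) If $h$ is strictly Lipschitzian at $\bar x$, then $\{(y^*,\xi)\mid\|y^*\|\le1,\ \xi\in D_N^*h(\bar x)(y^*)\}$ is weakly compact.*

*(b) Otherwise $D_N^*h(\bar x)(y^*)$ is unbounded for every $y^*\in Y^*$. If, in addition, $X=\mathbb R$, it equals $\mathbb R$.*

**Proof.** (a) Let $\ell$ be a Lipschitz constant near $\bar x$, and let $M\ge1+\ell$ be an integer. By scalarization we may take $y_i^*=y^*$ in (1), and then $\|\xi_i\|\le\ell$ for large $i$. The set in question is therefore $G_M(h)\cap\{\|y^*\|\le1\}$.

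(b) There are quotients $d_k=(h(x_k+t_ku)-h(x_k))/t_k$, with $x_k\to\bar x$ and $t_k\downarrow0$, that have no convergent subsequence. Take $d_k^*$ from Lemma 2.1 and put $c=\sup_k|\langle y^*,d_k\rangle|$.

Fix $M>0$. Apply the mean value inequality to $\langle y^*+Md_k^*,h\rangle$ on $[x_k,x_k+t_ku]$, with $\varepsilon=t_k$. It gives Fréchet subgradients $\xi_k$, at points tending to $\bar x$, with $\langle\xi_k,u\rangle\ge M-c-1$. These subgradients are bounded, so a subsequence converges weakly to some $\xi\in D_N^*h(\bar x)(y^*)$ satisfying the same inequality. As $M$ is arbitrary, the set is unbounded.

Now let $X=\mathbb R$. Since $Y$ is reflexive, $h$ is differentiable almost everywhere and is the integral of its derivative. As $\langle d_k^*,d_k\rangle=1$, there is a differentiability point $s_k$ between $x_k$ and $x_k+t_ku$ with $|\langle d_k^*,h'(s_k)\rangle|\ge1/|u|$. For any $\xi\in\mathbb R$ we can thus find a bounded sequence $(\theta_k)$ with

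$$\langle y^*+\theta_kd_k^*,h'(s_k)\rangle=\xi.$$

By (1), $\xi\in D_N^*h(\bar x)(y^*)$. □

The normalization argument of [2] now gives boundedness under a weaker hypothesis. Indeed, an $N$-regular Lipschitz map satisfies $D_N^*h(\bar x)(0)=\{0\}$, so it is strictly Lipschitzian by part (b).

**Proposition 4.1.** *If $Q$ is dually compact, $f$ and $g$ are strictly Lipschitzian at $\bar x$, and $(CQ)$ holds, then every $L_{y^*}$ is bounded.*

**Proof.** Suppose that $z_n^*\in L_{y^*}$ and $\|z_n^*\|\to\infty$. Choose $\xi_n\in D_N^*g(\bar x)(z_n^*)$ with $-\xi_n\in D_N^*f(\bar x)(y^*)$. By Lemma 4.1(a) and homogeneity, $(\xi_n)$ is bounded.

A subsequence of $(z_n^*,\xi_n)/\|z_n^*\|$ converges weakly to some $(z^*,0)$ with $z^*\in Q^*$. Dual compactness gives $z^*\ne0$. Lemma 4.1(a) gives $0\in D_N^*g(\bar x)(z^*)$, contradicting $(CQ)$. □

**Remark 4.1.** When $\dim X<\infty$, the hypothesis on $f$ cannot be weakened if all smooth constraints are allowed. Take $Z=X$, $Q=\{0\}$ and $g(x)=x-\bar x$. Then $(CQ)$ holds and $L_{y^*}=-D_N^*f(\bar x)(y^*)$. By Lemma 4.1, this set is bounded exactly when $f$ is strictly Lipschitzian at $\bar x$.

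For the constraint, the exact threshold is as follows.

**Theorem 4.1.** *Let $\operatorname{int}Q\ne\emptyset$ and $Q\ne Z$. The following are equivalent:*

*(i) all sets $L_{y^*}$ are bounded whenever $f$ is strictly Lipschitzian at $\bar x$, $g:X\to Z$ is locally Lipschitz, and $(CQ)$ holds;*

*(ii) $L_1$ is bounded whenever $f\in X^*$, $g:X\to Z$ is Lipschitz and $Q$-convex with a Slater point, and $\bar x$ is a global solution at which $(CQ)$ holds;*

*(iii) $\dim X=1$ or $\dim Z<\infty$.*

**Proof.** Assume (iii). If $\dim Z<\infty$, then $g$ is strictly Lipschitzian. If $\dim X=1$, the same follows from $(CQ)$ and Lemma 4.1(b), because $Q^*\ne\{0\}$. Proposition 4.1 gives (i). Clearly (i) implies (ii).

It remains to disprove (ii) when $\dim X\ge2$ and $\dim Z=\infty$. Choose independent $\xi_1,\xi_2\in X^*$, and write $(\eta_1,\eta_2)$ for $\eta_1\xi_1+\eta_2\xi_2$. Put

$$\alpha_j=\frac j{j+1},\qquad P_j=(\alpha_j,\,1+\alpha_j^2)\quad(j\ge0),\qquad C=\operatorname{cl\,conv}\{P_j\mid j\ge0\}.$$

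The points $P_j$ lie in order on a parabola. Each segment $[P_j,P_{j+1}]$ is thus an edge of $C$, carried by the line

$$\Lambda_j:\qquad\eta_2=(\alpha_j+\alpha_{j+1})\eta_1+\frac2{j+2}.$$

Let the segments $[b_k-v_k,b_k+v_k]$ list these edges, each infinitely often. For the edge on $\Lambda_j$, choose a unit vector $u_k$ such that $(\langle\xi_1,u_k\rangle,\langle\xi_2,u_k\rangle)$ is a positive multiple of $(\alpha_j+\alpha_{j+1},-1)$. The hypotheses of Proposition 3.1 then hold. The set $\Gamma$ consists of the pairs describing the edges, together with the pair $((1,2),0)$.

Fix $e\in\operatorname{int}Q$. Let $g$ be the map given by Proposition 3.1 for $(Z,Q)$, and put $f=-\xi_2$ and $\bar x=0$. For nonzero $z^*\in Q^*$, formula (5) reads

$$D_N^*g(0)(z^*)=\langle z^*,e\rangle\Big(C\cup\bigcup_{j\ge0}\Lambda_j\Big).$$

The set in parentheses meets the axis $\eta_1=0$ exactly at the points $(0,2/(j+2))$, $j\ge0$. It misses the origin, so $(CQ)$ holds. Also $\xi_2\notin D_N^*g(0)(0)$, since no edge is vertical. Consequently,

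$$L_1=\big\{z^*\in Q^*\ \big|\ \langle z^*,e\rangle\in\{1,\tfrac32,2,\tfrac52,\dots\}\big\},\tag{10}$$

which is unbounded.

Choose $a\in Q^*$ with $\langle a,e\rangle=1$. Since $\xi_2=P_0\in C$, relation (4) gives $\langle a,g\rangle\ge\sigma\ge-f$. Hence $f\ge0$ on the feasible set, and $0$ is a global solution.

Finally, take $x$ with $\langle\xi_1,x\rangle=0$ and $\langle\xi_2,x\rangle=-1$. Then $\sigma(x)=-1$, so $g(rx)=-re+O(r^2)$. For small $r>0$, the point $rx$ is a Slater point. □

**Remark 4.2.** In this example the graph of $D_N^*g(0)$ contains $(a,\frac2{j+2}\xi_2)$ for every $j$, but not the limit $(a,0)$. This is Fitzpatrick's phenomenon, and it explains why $(CQ)$ does not detect the unbounded multipliers.

The example also shows that [2, Theorem 4.6] does not extend to infinite dimensional $Z$, even with $X=\mathbb R^2$ and $Y=\mathbb R$. Take $G(x)=\{g(x)\}$. This map is Lipschitz and has compact values, and $x\mapsto G(x)\cap(-Q)$ is inner semicompact along its domain. The qualification condition of that theorem is $(CQ)$, and its multiplier set is (10).

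## 5. Application

Section 5 of [2] treats approximation problems involving a *vector-valued norm*. This is a map $|||\cdot|||$ into $K$ that vanishes only at zero, is absolutely homogeneous, and satisfies the triangle inequality for the order of $K$. There, $N$-regularity is used to identify coderivative multipliers with subdifferential multipliers. Without it, the two can differ already for two variables and one linear constraint.

**Theorem 5.1.** *Let $\dim Y=\infty$, let $K$ be pointed, and let $e\in\operatorname{int}K$. There is a Lipschitz vector-valued norm $|||\cdot|||:\mathbb R^3\to K$ such that $(0,0)$ is a Pareto minimum of*

$$\min f(s,t)=|||(s,t,1)|||\quad\text{subject to } s\le0,$$

*and, for every $y^*\in K^*$,*

$$L_{y^*}=[0,\infty),\qquad\{z^*\ge0\mid(-z^*,0)\in\partial\langle y^*,f\rangle(0,0)\}=[0,\langle y^*,e\rangle].$$

**Proof.** Put $\beta_k=4^{-k}$, and for $w\in\mathbb R^3$ define

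$$N(w)=|w_1|+\sqrt{w_2^2+w_3^2},\qquad A_k(w)=\frac{w_2\sin\beta_k+w_3\cos\beta_k}{\cos(\beta_k/2)},\qquad\Phi_k=\max\{0,|A_k|-N\}.$$

If $\Phi_k(w)>0$, then $(w_2,w_3)$ is a nonzero multiple of $(\sin\beta,\cos\beta)$ for some $\beta\in(\beta_k/2,3\beta_k/2)$. So at most one $\Phi_k$ is positive at any point. With $e_k$ from (3), set

$$|||w|||=N(w)e+\sum_k\Phi_k(w)e_k.$$

This map is Lipschitz and absolutely homogeneous, and it takes values in $\operatorname{int}K$ for $w\neq0$. For $y^*\in K^*$, with $\lambda=\langle y^*,e\rangle$ and $\mu_k=\langle y^*,e_k\rangle\in[0,\lambda]$, its scalarization is the seminorm

$$\sup_k\big[(\lambda-\mu_k)N+\mu_k\max\{N,|A_k|\}\big].$$

The triangle inequality follows. Since $f(0,0)=e$ and $f(s,t)\in e+K$, the origin is a Pareto minimum.

We have $\Phi_k(s,t,1)=O(\beta_k^2)$ near the origin, and this term vanishes unless $t>\beta_k/2$. Hence $\langle y^*,f(s,t)\rangle=\lambda(1+|s|)+O(t^2)$. This convex function has subdifferential $[-\lambda,\lambda]\times\{0\}$ at the origin, which proves the second equality.

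For the first, fix $\theta\ge0$ and put $y_k^*=y^*-(\theta+1)e_k^*$. Let $\lambda_k=\langle y_k^*,e\rangle$ and $\nu_k=\langle y_k^*,e_k\rangle$. As before, these sequences are bounded and $\lambda_k-\nu_k\ge\theta$ for large $k$. Near $(0,\tan\beta_k)$,

$$\langle y_k^*,f(s,t)\rangle=(\lambda_k-\nu_k)N(s,t,1)+\nu_kA_k(s,t,1).$$

At $(0,\tan\beta_k)$ this convex function has the subgradient

$$\Big(-\theta,\ (\lambda_k-\nu_k)\sin\beta_k+\frac{\nu_k\sin\beta_k}{\cos(\beta_k/2)}\Big),$$

which tends to $(-\theta,0)$. Thus $(-\theta,0)\in D_N^*f(0,0)(y^*)$, that is, $\theta\in L_{y^*}$. □

## 6. Conclusions

In separable reflexive spaces, the boundedness part of [2, Theorems 4.3 and 4.4] extends, for single-valued data, from $N$-regular to strictly Lipschitzian maps. It does not extend to cone-convex Lipschitz maps. When $Z$ is infinite dimensional and $Q$ has nonempty interior, convexity, Slater's condition and $(CQ)$ together impose nothing on a nonempty coderivative multiplier set in $Q^*$ beyond weak $\sigma$-compactness.

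These results concern the normal coderivative. The multipliers of convex analysis remain bounded in all our examples. We have not classified the multiplier sets of cone-convex constraints when $Q$ has empty interior, nor those arising in nonseparable spaces.

## References

[1] J.M. Borwein, S. Fitzpatrick, Weak* sequential compactness and bornological limit derivatives, J. Convex Anal. 2 (1995) 59–67.

[2] M. Durea, J. Dutta, Chr. Tammer, Bounded sets of Lagrange multipliers for vector optimization problems in infinite dimension, J. Math. Anal. Appl. 348 (2008) 589–606.

[3] J. Dutta, C.S. Lalitha, Bounded sets of KKT multipliers in vector optimization, J. Global Optim. 36 (2006) 425–437.

[4] J. Gauvin, A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming, Math. Program. 12 (1977) 136–138.

[5] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation, vol. I: Basic Theory, Springer, Berlin, 2006.

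[6] V.H. Nguyen, J.-J. Strodiot, R. Mifflin, On conditions to have bounded multipliers in locally Lipschitz programming, Math. Program. 18 (1980) 100–106.

[7] L. Thibault, Subdifferentials of compactly Lipschitzian vector-valued functions, Ann. Mat. Pura Appl. 125 (1980) 157–192.

[8] L. Veselý, L. Zajíček, Delta-convex mappings between Banach spaces and applications, Dissertationes Math. 289 (1989).

[9] X.Y. Zheng, K.F. Ng, The Fermat rule for multifunctions on Banach spaces, Math. Program. Ser. A 104 (2005) 69–90.

[10] J. Zowe, S. Kurcyusz, Regularity and stability for the mathematical programming problem in Banach spaces, Appl. Math. Optim. 5 (1979) 49–62.
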